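\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Pn{\mathbb{P}_n}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}

\begin{document}

\title{Exact Conditions for Recovering True Rates from Under-reported Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reported counts reveal only the product of a true event rate and a reporting probability. We determine exactly when the two can be separated, for an additive reporting model with any analytic link and a log rate with any hierarchical set of interactions. All covariate effects are nonparametric. For most links, it is necessary and sufficient that at least two covariates affect reporting and that their highest-order interaction be absent from the log rate. The only exceptions are the power-logistic and log-log links, for which we also give the exact condition. In particular, the Poisson-logit (Pogit) model needs three reporting covariates when all of them also affect the true rate. No validation data or exclusion restrictions are required. It is enough to know the upper limit of the link and the direction of one reporting effect. With a known link, identified models can be estimated at the convergence rate for fully reported counts, and the mean true count has an efficient root-$n$ estimator. For the additive Pogit model, we find the optimal error up to constants as an explicit function of covariate strengths, exclusion restrictions and the number of audited units.
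\end{abstract}

\section{Introduction}
\label{sec:intro}

Disease registries, accident records and wildlife surveys miss some of the events they are meant to count. If events occur at rate $\lambda$ and each is recorded with probability $p$, the recorded count has mean $\mu=\lambda p$. The quantity of interest is $\lambda$, and the usual strategy is to model both factors with covariates.

\citet{brennan} studied this deconvolution problem for the Pogit model. They bounded the estimation variance from below in a version with two slopes and no intercepts. For applications they used splines, and found that an unconstrained fit could reproduce $\mu$ while missing both $\lambda$ and $p$. Expert constraints and priors improved the fits, and the paper closed by asking which kinds of information are worth acquiring. This leaves two basic questions. Once covariate effects are flexible, can reported counts determine the true rate at all? If so, which features of a study govern the accuracy?

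\paragraph{Contributions and roadmap.}
We answer these questions with three results. First, we give a \textbf{necessary and sufficient condition for nonparametric identification}, valid for every analytic link and every hierarchical model for $\log\lambda$. The information about $p$ lies in the interactions that the link creates \emph{among the reporting covariates}. Second, we show that \textbf{identification implies stable estimation}, and we construct an efficient estimator and confidence interval for the mean true count. Third, we find the \textbf{sharp cost of deconvolution} in the additive Pogit model. When three reporting effects have size $s$, the required sample size is of order $s^{-6}$, and excluding one of them from $\lambda$ lowers it to $s^{-4}$.

\paragraph{Paper organization.}
Section~\ref{sec:background} reviews the model and earlier work. Sections~\ref{sec:ident}, \ref{sec:est} and~\ref{sec:cost} present the three results. Section~\ref{sec:cases} applies them to the case studies of \citet{brennan}, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

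\section{Existing models and results for under-reported counts}
\label{sec:background}

\subsection{Models for $\lambda$ and $p$}
Given covariates $X=(X_1,\dots,X_d)$, the true count $Y^*$ and reported count $Y$ follow
\begin{equation}
\label{eq:twostage}
Y^*\sim\mathrm{Poi}(\lambda(X)),\qquad Y\sim\mathrm{Binom}(Y^*,p(X)).
\end{equation}
Writing $\lambda=e^f$ and $p=F(g)$, we have
\begin{equation}
\label{eq:mean}
\mu(x):=\E[Y\mid X=x]=e^{f(x)}F(g(x)).
\end{equation}
We call $F$ the link and $g$ the reporting index. The Pogit model of \citet{winkelmann} takes $F=\expit$ with linear $f$ and $g$. Under~\eqref{eq:twostage}, $Y$ is Poisson given $X$, so $\mu$ is all that reported counts can reveal about $\lambda$ and $p$.

\subsection{Conditions for identifiability}
For linear predictors, \citet{papadopoulos} noted that $(f,g)$ and $(f+g,-g)$ have the same Pogit mean, and that a known sign or an exclusion restriction removes this ambiguity. \citet{solymos} use linear predictors with distinct covariates to estimate abundance from single-visit surveys; see also \citet{mottier}. Such results have been criticized for depending on exact linearity \citep{hastie} and on the choice of link, since replacing $F$ by $cF$ rescales $\lambda$ without changing the fit \citep{knape}. Applied work therefore often relies on a prior for the overall reporting rate \citep{stoner} or on validation data \citep{dvorzak}.

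Fewer results allow flexible effects. \citet{ibrahim} recover a low-rank rate tensor under nonlinear reporting, up to an unknown scale. The closest work is that of \citet{sang} on positive and unlabeled data. In our notation, they treat $F=\expit$ with \emph{constant} $\lambda$, and prove that two nonconstant additive effects give identification and root-$n$ inference. \citet{li} extend this to unknown blocks of covariates. Here $\lambda$ is an unknown function of the same covariates as $p$, it may contain interactions, and the link is general.

Several ideas below have classical sources. Omitting a highest-order interaction is the standard identifying assumption in capture--recapture with several lists \citep{fienberg}; we have one list, and the interaction is among covariates. Ratios of partial derivatives identify additive models with an unknown link when there is no factor $e^f$ \citep{horowitz}. Section~\ref{sec:cost} rests on the observation that $1/\mu$ in the additive Pogit model is a sum of two product functions. This lets us use the low-order moments of latent class analysis \citep{lazarsfeld}, a setting in which three coordinates are known to give uniqueness \citep{kruskal,hall}.

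\section{Characterizing when $p$, $\lambda$ deconvolution is possible}
\label{sec:ident}

\begin{setting}[Nonparametric under-reporting model]
\label{set:main}
Each $x_j$ ranges over a compact connected metric space $\cX_j$, such as an interval or a geographic region. The law of $X$ has full support on $\prod_j\cX_j$. The mean satisfies~\eqref{eq:mean}, where:
\begin{enumerate}
\item $f(x)=\sum_{S\in\cS}f_S(x_S)$ with continuous $f_S$. Here $\cS$ is a given nonempty family of subsets of $\{1,\dots,d\}$, closed under taking subsets.
\item $g(x)=\sum_jg_j(x_j)$ with continuous $g_j$.
\item $F:\R\to(0,1)$ is real analytic and strictly increasing.
\item $g(x^+)>g(x^-)$ for two given points $x^+,x^-$.
\end{enumerate}
\end{setting}

The family $\cS$ lists the terms allowed in $\log\lambda$. An additive model allows sets of size at most one, and an exclusion restriction says that $\{j\}\notin\cS$. Item 4 fixes the direction of one reporting effect. The \emph{reporting covariates} are
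\[
A=\{j:g_j\text{ is not constant}\},\qquad k=|A|\ge1 .
\]
The analyst need not know $A$. Throughout, $H=\log F$.

Two families of links play a special role. With $a,\gamma>0$, $b\in\R$ and $0<c\le1$, they are
\[
\text{power-logistic: } F(t)=c\,\expit(at+b)^\gamma,\qquad
\text{log-log: } F(t)=c\exp\bigl(-e^{-(at+b)}\bigr).
\]
They arise from the following lemma, whose second part solves Liouville's equation in one variable.

\begin{lemma}
\label{lem:liouville}
Let $k\ge2$ and $h=H^{(k)}$. Away from the zeros of $h$, put $L=\log|h|$ and $K=L''/h$.
\begin{enumerate}
\item[(i)] If $L''$ vanishes on an interval, then $F$ is log-log.
\item[(ii)] If $k=2$ and $K$ is constant on an interval, then $F$ is log-log or power-logistic.
\end{enumerate}
\end{lemma}

Consider two conditions, of which the second implies the first:
\[
\text{(C1)}\quad A\notin\cS,\qquad\qquad
\text{(C2)}\quad A\setminus\{j\}\notin\cS\ \text{ for every }j\in A.
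\]
We call $(F,f,g)$ \emph{separable} if it meets the requirement in Table~\ref{tab:main}.

\begin{table}[h!]
\centering
\caption{Requirement for separability, by link and number $k$ of reporting covariates.}
\label{tab:main}
\begin{tabular}{|l c c c|}
\hline
Link & $k=1$ & $k=2$ & $k\ge3$\\
\hline\hline
Log-log & never & (C2) & (C2)\\
Power-logistic, including Pogit & never & (C2) & (C1)\\
Every other link & never & (C1) & (C1)\\
\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:ident}
Let $(F,f,g)$ be as in Setting~\ref{set:main}.
\begin{enumerate}
\item[(a)] Suppose it is separable. Let $(\tilde F,\tilde f,\tilde g)$ satisfy items 1--3 and $\tilde g(x^+)\ge\tilde g(x^-)$, and have the same mean $\mu$. Then, for some $\alpha>0$ and $\beta\in\R$,
\[
\tilde g=\alpha g+\beta,\qquad
\frac{\tilde F(\alpha t+\beta)}{\tilde F(\infty)}=\frac{F(t)}{F(\infty)}\quad(t\in\R),\qquad
\tilde\lambda\,\tilde F(\infty)=\lambda\,F(\infty).
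\]
In particular, $\tilde\lambda=\lambda$ and $\tilde p=p$ whenever the two links have the same upper limit.
\item[(b)] Suppose it is not separable. Then for $\epsilon$ near $0$ there are triples $(F,f_\epsilon,g_\epsilon)$ in Setting~\ref{set:main}, all with mean $\mu$, such that $f_0=f$ and $f_\epsilon(x)$ is strictly increasing in $\epsilon$ for every $x$.
\end{enumerate}
\end{theorem}

For intuition, take the Pogit model with additive $f$ and smooth effects. The mixed partial derivatives of $\eta=\log\mu$ do not involve $f$. They are $\eta_{ij}=H''(g)g_i'g_j'$ and $\eta_{123}=H'''(g)g_1'g_2'g_3'$. Wherever $g_1'g_2'g_3'\ne0$, the unknown slopes cancel in the ratio
\[
\frac{\eta_{123}^2}{\eta_{12}\,\eta_{13}\,\eta_{23}}=-\frac{(1-2p)^2}{p(1-p)} .
\]
So the reported mean determines $p$ up to the exchange of $p$ and $1-p$. The theorem shows that much less than additivity of $f$ is needed. With three reporting covariates, $\log\lambda$ may contain arbitrary functions of every pair of them.

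The choice of link matters when $k=2$. Two reporting covariates that also enter $\log\lambda$ additively never identify the Pogit model. They always identify the model with the probit link, the complementary log-log link, or the bounded link $p_{\min}+(p_{\max}-p_{\min})\expit(t)$ of \citet{brennan} with $p_{\min}>0$. These links lie outside both special families, whose members tend to $0$ at $-\infty$ and approach their upper limit at an exactly exponential rate.

Part (a) also shows that, in a separable model, the rescaling described by \citet{knape} is the only ambiguity in $\lambda$ that an unknown analytic link can cause.

\section{Estimation and uncertainty quantification}
\label{sec:est}

Our identification argument differentiates $\mu$ several times, which suggests an ill-posed estimation problem. We now show that the problem is well posed when the link is known.

\begin{setting}
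\label{set:est}
The truth is separable, $F$ is known, and $\cX_j=[0,1]$. Let $D=\max\{1,\max_{S\in\cS}|S|\}$, and fix an integer $r\ge D$ and a constant $M$. The truth lies in the set $\Theta$ of pairs $(\tilde f,\tilde g)$ that satisfy items 1--2 and $\tilde g(x^+)\ge\tilde g(x^-)$, and whose components have all weak derivatives of orders $0,\dots,r$ bounded by $M$. We observe $n$ independent copies of $(X,Y)$. The density of $X$ lies in $[1/M,M]$, and the count $Y$ satisfies~\eqref{eq:mean} and $\E[e^{Y/M}\mid X]\le M$.
\end{setting}

The counts may be overdispersed and the covariates may be dependent. Write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. Let $\mathcal H$ be the Hilbert space of pairs $(a,b)$ with $a=\sum_{S\in\cS}a_S(x_S)$ and $b=\sum_jb_j(x_j)$, all components being square integrable. The derivative of $\log\mu$ in the direction $(a,b)$ is
\[
T(a,b)=a+H'(g)\,b .
\]

\begin{lemma}
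\label{lem:stable}
In Setting~\ref{set:est} there is a constant $C$, which may depend on $g$ but not on $f$, such that
\begin{enumerate}
\item[(i)] $\|a\|+\|b\|\le C\|T(a,b)\|$ for all $(a,b)\in\mathcal H$;
\item[(ii)] $\|\tilde f-f\|+\|\tilde g-g\|\le C\|\log\tilde\mu-\log\mu\|$ for all $(\tilde f,\tilde g)\in\Theta$.
\end{enumerate}
\end{lemma}

\paragraph{Estimating $\lambda$ and $p$.}
Let $(\hat f,\hat g)$ maximize the Poisson quasi-likelihood $\sum_i\{Y_i\log\tilde\mu(X_i)-\tilde\mu(X_i)\}$ over $\Theta$. Any closed subset of $\Theta$ containing the truth can be used instead, so correct shape constraints may be imposed.

\paragraph{Estimating the mean true count.}
Let $\tau=\E[\lambda(X)]$. By Lemma~\ref{lem:stable}(i) and the Riesz representation theorem, there is a unique $w\in T\mathcal H$ with
\begin{equation}
\label{eq:riesz}
\E[\mu\,w\,T(a,b)]=\E[\lambda a]\qquad\text{for all }(a,b)\in\mathcal H.
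\end{equation}
We estimate $w$ by a cross-fitted series method, as in \citet{newey}. Cut each axis into $J=\lceil n^{2/(3D)}\rceil$ equal intervals. Let $\mathcal H_n\subset\mathcal H$ consist of the pairs whose components are piecewise polynomials on this grid, of degree below $r$ in each variable. Fit $(\hat f,\hat g)$ on half of the sample, set $\hat T(a,b)=a+H'(\hat g)b$, and let $\Pn'$ denote the average over the other half. Find $\hat w\in\hat T\mathcal H_n$ from the linear system
\begin{equation}
\label{eq:rieszhat}
\Pn'[\hat\mu\,\hat w\,\hat T(a,b)]=\Pn'[\hat\lambda a]\qquad\text{for all }(a,b)\in\mathcal H_n,
\end{equation}
taking $\hat w=0$ if it is singular. For $i$ in the second half, put
\[
\hat\xi_i=\hat\lambda(X_i)+\hat w(X_i)\{Y_i-\hat\mu(X_i)\}.
\]
Exchange the halves to define the remaining $\hat\xi_i$. Let $\hat\tau$ and $\hat V$ be their sample mean and sample variance.

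\begin{theorem}
\label{thm:est}
In Setting~\ref{set:est}:
\begin{enumerate}
\item[(a)] $\|\hat\lambda-\lambda\|+\|\hat p-p\|=O_P(n^{-r/(2r+D)})$.
\item[(b)] $\sqrt n(\hat\tau-\tau)\to\mathcal N(0,V)$ in distribution and $\hat V\to V$ in probability, where
\[
V=\Var\lambda(X)+\E[w(X)^2\Var(Y\mid X)].
\]
Under~\eqref{eq:twostage}, $V$ is the semiparametric efficiency bound when the smooth components of $f$ and $g$ and the law of $X$ are unrestricted.
\end{enumerate}
\end{theorem}

The rate in (a) is the optimal rate for an $r$-smooth regression function of $D$ variables \citep{stone}. Unless $\lambda$ is known to be constant, observing $Y^*$ would therefore not improve the exponent. By (b), $\hat\tau\pm1.96(\hat V/n)^{1/2}$ is an asymptotic 95\% confidence interval, even under overdispersion.

\section{The value of covariates and prior knowledge}
\label{sec:cost}

The constants in Section~\ref{sec:est} are large when reporting effects are weak. For the additive Pogit model we can say how large. In this section covariates may be of any type, including binary.

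\begin{setting}[Additive Pogit model]
\label{set:cost}
Model~\eqref{eq:twostage} holds with $F=\expit$. The law of $X$ has density in $[1/M,M]$ with respect to a product $\nu$ of probability measures $\nu_j$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Fix a set $E$ of excluded covariates and a totally ordered covariate $j_0$. Let $\Theta_M$ consist of the pairs of additive functions $(f,g)$, bounded in absolute value by $M$, such that $f$ does not depend on $x_E$ and $g_{j_0}$ is nondecreasing. The truth lies in $\Theta_M$.

Let $s_j$ be the standard deviation of $g_j$ under $\nu_j$. Label the covariates so that $s_1\ge s_2\ge\cdots$, adding constant ones if $d<3$, and assume $s_{j_0}\ge s_3/M$. Let $e_1\ge e_2$ be the two largest $s_j$ with $j\in E$, taken as zero if absent. We observe $n$ independent units. The first $n_0\ge0$ are audited and also reveal $Y^*$.
\end{setting}

The accuracy of deconvolution is governed by the single number
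\begin{equation}
\label{eq:kappa}
\kappa=s_1s_2s_3+\min\{s_1e_1,\ s_2s_3\}+e_1e_2 .
\end{equation}

\begin{theorem}
\label{thm:cost}
In Setting~\ref{set:cost}, put $\varepsilon_n=\min\{1,(n\kappa^2+n_0)^{-1/2}\}$. There are $c,C>0$, depending only on $d$ and $M$, for which the following hold.
\begin{enumerate}
\item[(a)] $\kappa\|\tilde\lambda-\lambda\|\le C\|\tilde\mu-\mu\|$ for all $(\tilde f,\tilde g)\in\Theta_{2M}$.
\item[(b)] There is an alternative in $\Theta_{2M}$, with each $s_j$ changed by at most a factor of two, such that every estimator of $\tau$ has mean absolute error at least $c\,\varepsilon_n$ under the truth or the alternative. If $\kappa=0$, the alternative has the same $\mu$ and a different $\tau$.
\item[(c)] If $X$ takes $N$ values, the maximum likelihood estimator over $\Theta_{2M}$ satisfies
\[
\E\Bigl|n^{-1}\textstyle\sum_i\hat\lambda(X_i)-\tau\Bigr|\le C\sqrt N\,\varepsilon_n .
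\]
\item[(d)] If Setting~\ref{set:est} also holds for this additive model, with $\nu$ the Lebesgue measure, then $c\le\kappa^2V\le C$.
\end{enumerate}
\end{theorem}

Thus reported counts identify $\lambda$ exactly when $\kappa>0$, and three binary reporting covariates are enough. Up to constants, one audited unit is worth $\kappa^{-2}$ unaudited ones. Table~\ref{tab:cost} compares designs. With three effects of equal size, the first exclusion restriction changes the order of the required sample size, and further ones do not. Covariates that affect only $\lambda$ do not appear in~\eqref{eq:kappa}.

\begin{table}[h!]
\centering
\caption{Order of the sample size needed for a fixed small error in $\tau$, without audits, when each reporting effect has size $s$.}
\label{tab:cost}
\begin{tabular}{|l c c c|}
\hline
Reporting covariates & None excluded & One excluded & Two or more excluded\\
\hline\hline
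One & not identified & not identified & --\\
Two & not identified & not identified & $s^{-4}$\\
Three or more & $s^{-6}$ & $s^{-4}$ & $s^{-4}$\\
\hline
\end{tabular}
\end{table}

\section{Case studies: the injury and diabetes models revisited}
\label{sec:cases}

Both applications in \citet{brennan} use a single reporting covariate, so $\kappa=0$ in each. We consider only their model specifications and do not reanalyze the data.

\paragraph{Interpersonal violence.}
Here $p$ depends on sex, and $\lambda$ depends on sex and age. The sign constraint imposed in that paper does not identify this model. Any two reporting probabilities in the prescribed order can be offset by the intercept and sex coefficient of $\log\lambda$. The fitted level of $p$ therefore comes from the penalty, which is consistent with the very wide intervals reported there.

\paragraph{Diabetes care.}
Here $p$ depends on age, which is excluded from $\lambda$. Since $k=1$, information about the level of $p$ can come only from the chosen spline space and the prior on average reporting. Theorem~\ref{thm:cost} gives two ways to remove this dependence without an audit. One is to find a second excluded reporting covariate. The other is to find two more reporting covariates, which may also affect $\lambda$.

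\section{Discussion}
\label{sec:discussion}

Reported counts can determine true rates without linearity, exclusion restrictions or validation data. What is needed is several covariates that affect reporting, and Table~\ref{tab:main} says how many.

Assumptions remain. The reporting index must be additive on the scale of some link, the upper limit of that link must be known, and an interaction must be absent from $\log\lambda$. The proof of Theorem~\ref{thm:cost}(b) shows that a small model error in $\mu$ can be magnified by a factor of order $1/\kappa$ in $\tau$, so weak reporting effects increase bias as well as variance. Our result for an unknown link uses analytic continuation, and we claim no rate in that case. We also leave open the global maximization of the nonconcave likelihood, and the analogue of~\eqref{eq:kappa} for other links or for models with interactions.

\appendix

\section{Proof of Lemma~\ref{lem:liouville}}

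Let $\cC$ be the class of nonconstant real-analytic functions on $\R$ with a finite limit at $+\infty$. It contains $H$. Write $\nabla_\delta G(t)=G(t+\delta)-G(t)$. We use two facts repeatedly.
\begin{enumerate}
\item[(F1)] No $G\in\cC$ is a polynomial. Hence no derivative of $G$ is constant on an interval, and every derivative has isolated zeros.
\item[(F2)] If $G\in\cC$ and $\delta\ne0$, then $\nabla_\delta G\in\cC$. Indeed, $\nabla_\delta G$ tends to $0$ at $+\infty$. If it were constant, $G$ would be periodic and convergent, hence constant.
\end{enumerate}

\textbf{Part (i).} By analytic continuation, $h(t)=Ce^{-at}$ on $\R$, and $a\ne0$ by (F1). So $H$ is $C'e^{-at}$ plus a polynomial, with $C'\ne0$. The finite limit at $+\infty$ forces $a>0$ and a constant polynomial. Monotonicity gives $C'<0$, so $F$ is log-log.

\textbf{Part (ii).} On the interval, put $y=|h|^{-1/2}$. Then $(\log y)''=-Kh/2$, so $yy''-(y')^2$ is constant. Differentiating gives $(y''/y)'=0$. Thus $y$ extends to a solution of $y''=\sigma y$ on $\R$, with $\sigma$ constant. The identity $hy^2=\pm1$ extends to $\R$, so $y$ has no real zero. Therefore $y$ is a constant, a multiple of an exponential, or a multiple of $\cosh((at+b)/2)$ with $a>0$. In the first two cases (i) applies. In the third, $h$ is a multiple of the second derivative of $\log\expit(at+b)$, so
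\[
H(t)=\gamma\log\expit(at+b)+c_1t+c_0 .
\]
The finite limit gives $c_1=0$, and monotonicity gives $\gamma>0$. \qed

\section{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

\subsection{Part (a)}
Separability gives $k\ge2$. Let $\cB=\{A\}$ if the relevant entry of Table~\ref{tab:main} is (C1). If it is (C2), let $\cB$ consist of $A$ and the sets $A\setminus\{j\}$, $j\in A$. No $B\in\cB$ is contained in a member of $\cS$. A \emph{mixed difference over $B$} takes one difference in each coordinate of $B$, and it annihilates every function that omits one of these coordinates. With $\tilde H=\log\tilde F$, we have $H(g)-\tilde H(\tilde g)=\tilde f-f$. Hence
\begin{equation}
\label{eq:mixed}
\text{all mixed differences of }H(g)-\tilde H(\tilde g)\text{ over each }B\in\cB\text{ vanish.}
\end{equation}
Our conclusions about $\tilde g$ and $\tilde F$ will use only~\eqref{eq:mixed} and the direction constraint.

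Fix the coordinates outside $A$ at a value $z$. After absorbing constants, $g=\sum_{j\in A}g_j$ and $\tilde g=\sum_{j\in A}\tilde g_j$. Below, indices run over $A$. The range $I_j$ of $g_j$ is a nondegenerate compact interval.

\textbf{Step 1: $\tilde g_j$ is a piecewise analytic function of $g_j$.}
Suppose $\tilde g_j(y)=\tilde g_j(y')$ but $\delta=g_j(y')-g_j(y)\ne0$. Apply~\eqref{eq:mixed} with $B=A$, using $y$ and $y'$ in coordinate $j$. The contribution of $\tilde H$ is zero, so $\nabla_\delta H(g_j(y)+\sum_{i\ne j}u_i)$ has zero mixed differences in the variables $u_i\in I_i$. Then $(\nabla_\delta H)^{(k-1)}$ vanishes on an interval, contrary to (F1) and (F2).

It follows that every $\tilde g_j$, $j\in A$, is nonconstant, so the same argument applies with the two triples exchanged. Thus $g_j$ and $\tilde g_j$ have the same level sets, and $\tilde g_j=\phi_j\circ g_j$ with $\phi_j$ injective on $I_j$. The map $\phi_j$ is continuous because $\cX_j$ is compact.

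Now take differences between the endpoints of $I_i$ for every $i\ne j$. By~\eqref{eq:mixed} and (F2), $G(u_j)-\tilde G(\phi_j(u_j))$ is constant on $I_j$ for some $G,\tilde G\in\cC$. Both $G'(u_j)$ and $\tilde G'(\phi_j(u_j))$ vanish at only finitely many $u_j\in I_j$. Remove these points and the endpoints to obtain $I_j^\circ$. By the inverse function theorem, $\phi_j$ is analytic with nonzero derivative on $I_j^\circ$.

\textbf{Step 2: the derivatives of the $\phi_j$ agree.}
On $\Omega=\prod_jI_j^\circ$, write $t=\sum_ju_j$ and $\tilde t=\sum_j\phi_j(u_j)$. Passing from differences to derivatives in~\eqref{eq:mixed} gives
\begin{equation}
\label{eq:key}
H^{(|B|)}(t)=\tilde H^{(|B|)}(\tilde t)\prod_{j\in B}\phi_j'(u_j),\qquad B\in\cB .
\end{equation}
The left sides are nonzero on a dense open subset of $\Omega$. We claim that $\phi_i'(u_i)=\phi_j'(u_j)$ for all $i,j$ on a dense subset, and hence on all of $\Omega$.

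If the table entry is (C2), this follows by comparing~\eqref{eq:key} for $A\setminus\{i\}$ and $A\setminus\{j\}$.

If the entry is (C1), let $h,L,K$ be as in Lemma~\ref{lem:liouville}, with analogues $\tilde h,\tilde L,\tilde K$. Take logarithms of absolute values in~\eqref{eq:key} with $B=A$, and differentiate in $u_i$ and $u_j$:
\begin{equation}
\label{eq:key2}
L''(t)=\tilde L''(\tilde t)\,\phi_i'(u_i)\,\phi_j'(u_j),\qquad i\ne j .
\end{equation}
When $k\ge3$, $F$ is not log-log, so $L''(t)\ne0$ on a dense set by Lemma~\ref{lem:liouville}(i). Comparing the pairs $(i,l)$ and $(j,l)$ for a third index $l$ proves the claim. When $k=2$, divide~\eqref{eq:key2} by~\eqref{eq:key} to get $K(t)=\tilde K(\tilde t)$. Differentiating in each variable gives
\[
K'(t)=\tilde K'(\tilde t)\,\phi_i'(u_i)=\tilde K'(\tilde t)\,\phi_j'(u_j).
\]
Here $F$ is in neither special family, so $K'(t)\ne0$ on a dense set by Lemma~\ref{lem:liouville}(ii). The claim follows again.

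\textbf{Step 3: conclusion.}
Since $\Omega$ is a product and $k\ge2$, all the $\phi_j'$ equal one constant $\alpha\ne0$. By continuity each $\phi_j$ is affine on $I_j$. So $\tilde g=\alpha g+\beta(z)$, and $\alpha$ does not depend on $z$ because $\tilde g$ is additive. By~\eqref{eq:key} and analytic continuation, $\tilde H(\alpha t+\beta(z))-H(t)$ is a polynomial on $\R$. If $\beta(z)$ took two values, some $\nabla_\delta\tilde H$ with $\delta\ne0$ would be a polynomial, contrary to (F1) and (F2). So $\beta$ is constant.

The direction constraint now gives $\alpha>0$. The polynomial then has a finite limit at $+\infty$, so it equals the constant $\log\{\tilde F(\infty)/F(\infty)\}$. This proves the statement about the links, and $\tilde\lambda\tilde p=\lambda p$ gives the statement about the rates. Note that $\tilde F=F$ implies $\tilde g=g$, since $F$ is injective.

\subsection{Part (b)}
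At least one of the following cases applies. In each we define an additive $g_\epsilon$ for small $|\epsilon|$ and set $\lambda_\epsilon=\mu/F(g_\epsilon)$.
\begin{enumerate}
\item $A\in\cS$. Take $g_\epsilon=g-\epsilon$. Then $\lambda_\epsilon/\lambda=F(g)/F(g-\epsilon)$ depends only on $x_A$.
\item $k=1$. Take $g_\epsilon=F^{-1}(e^{-\epsilon}F(g))$, a function of one covariate. Then $\lambda_\epsilon=e^\epsilon\lambda$.
\item $F$ is log-log and $A\setminus\{j\}\in\cS$ for some $j\in A$. Write $e^{-(ag+b)}=U(x_j)W(x_{A\setminus\{j\}})$ with $U,W>0$, and set $e^{-(ag_\epsilon+b)}=(U+\epsilon)W$. Then $\lambda_\epsilon=\lambda e^{\epsilon W}$.
\item $F$ is power-logistic, $k=2$, and $A\setminus\{j\}\in\cS$ for some $j\in A$. With $U,W$ as above, set $e^{-(ag_\epsilon+b)}=(U+\epsilon)W/(1-\epsilon W)$. The index is additive because $W$ depends on one covariate. The identity
\[
1+UW=(1-\epsilon W)\Bigl\{1+\frac{(U+\epsilon)W}{1-\epsilon W}\Bigr\}
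\]
gives $\lambda_\epsilon=\lambda(1-\epsilon W)^{-\gamma}$.
\end{enumerate}
In each case $\log\lambda_\epsilon$ has the form allowed by $\cS$ and is strictly increasing in $\epsilon$. The inequality $g_\epsilon(x^+)>g_\epsilon(x^-)$ holds for small $|\epsilon|$ by continuity. \qed

\section{Proof of Lemma~\ref{lem:stable}}

Let $P_j$ integrate out $x_j$, and let $\Pi_B=\prod_{j\in B}(\mathrm{id}-P_j)$, an orthogonal projection. With $\cB$ as in Appendix~\ref{app:ident}, define the seminorm $|v|_\cB=\sum_{B\in\cB}\|\Pi_Bv\|$. It is at most $(k+1)\|v\|$ and vanishes on every sum $\sum_{S\in\cS}a_S$. If $v$ is continuous and $\Pi_Bv=0$, then $v$ is a sum of functions that each omit a coordinate of $B$, so its mixed differences over $B$ vanish.

Put $\ell=H'(g)$. We will prove that, for some $c>0$,
\begin{equation}
\label{eq:coercive}
|\ell b|_\cB\ge c\|b\|\qquad\text{for all additive }b\in L^2 .
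\end{equation}
Let $\psi_j=\Pi_{A\setminus\{j\}}\ell$ for $1\le j\le d$. Then
\begin{equation}
\label{eq:proj}
\Pi_A(\ell b)=\sum_{j=1}^db_j\psi_j-\sum_{j\in A}P_j(b_j\psi_j).
\end{equation}
Every $\psi_i$ depends on $x_j$ only through $g_j(x_j)$, and this dependence is smooth. In particular, $\int\psi_j^2\,dx_{-j}=W_j(g_j(x_j))$ with $W_j$ smooth. Moreover $W_j>0$. Otherwise, for some $u$, the mixed differences of $H'(u+\sum_{i\ne j}g_i)$ over the nonempty set $A\setminus\{j\}$ would vanish, contrary to (F1).

\textbf{Step 1: $|\ell b|_\cB=0$ implies $b=0$.}
Multiply~\eqref{eq:proj} by $\psi_j$ and integrate over $x_{-j}$. The term $b_j\psi_j$ gives $b_jW_j(g_j)$, and every other term gives a smooth function of $g_j(x_j)$. Hence $b_j=\chi_j\circ g_j$ almost everywhere, with $\chi_j$ smooth. In particular, $b_j$ is constant for $j\notin A$.

Absorb these constants, and write $R=\sum_{j\in A}\chi_j(u_j)$ and $t=\sum_{j\in A}u_j$ on $\prod_{j\in A}I_j$. The mixed derivatives of $H'(t)R$ over each $B\in\cB$ vanish, so
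\begin{equation}
\label{eq:lin}
H^{(|B|+1)}(t)\,R+H^{(|B|)}(t)\sum_{j\in B}\chi_j'(u_j)=0,\qquad B\in\cB.
\end{equation}
Where $h(t)\ne0$, the case $B=A$ and its derivative in $u_i$ and $u_j$, $i\ne j$, read
\begin{equation}
\label{eq:lin2}
L'R+\sum_{l\in A}\chi_l'=0,\qquad L'''R+L''(\chi_i'+\chi_j')=0 .
\end{equation}
If the table entry is (C1) and $k=2$, these give $0=(L'''-L'L'')R=hK'R$. So $R=0$ by Lemma~\ref{lem:liouville}(ii).

In the other cases, $\chi_i'(u_i)=\chi_j'(u_j)$ for all $i,j\in A$. Under (C2) this follows from~\eqref{eq:lin} for $A\setminus\{i\}$ and $A\setminus\{j\}$. Under (C1) with $k\ge3$ it follows from the second equation in~\eqref{eq:lin2} and Lemma~\ref{lem:liouville}(i). Thus $R=\alpha t+\beta$, and~\eqref{eq:lin} becomes $(\alpha t+\beta)h'+k\alpha h=0$. So $(\alpha t+\beta)^kh(t)$ is constant on $\R$. If $\alpha\ne0$, the constant is zero and $h=0$. If $\alpha=0\ne\beta$, then $h$ is constant. Both contradict (F1), so $R=0$.

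\textbf{Step 2: proof of~\eqref{eq:coercive}.}
Suppose $\|b^{(n)}\|=1$ and $|\ell b^{(n)}|_\cB\to0$. Center the components with $j\ge2$, so that $\sum_j\|b_j^{(n)}\|^2=1$. By Step 1, every weak subsequential limit of $b^{(n)}$ is zero. Hence each $b_j^{(n)}$ tends weakly to zero.

Integral operators with bounded kernels on these cubes are compact. Therefore $\|P_j(b_j^{(n)}\psi_j)\|\to0$. For the same reason $\langle b_i^{(n)}\psi_i,b_j^{(n)}\psi_j\rangle\to0$ for $i\ne j$, the kernel being $\psi_i\psi_j$ integrated over the other coordinates. Now~\eqref{eq:proj} gives
\[
\|\Pi_A(\ell b^{(n)})\|^2=\sum_j\int(b_j^{(n)})^2\,W_j(g_j)\,dx_j+o(1)\ge\min_{j,x_j}W_j(g_j(x_j))+o(1).
\]
The minimum is positive, which is a contradiction.

\textbf{Step 3: conclusion.}
Since $|T(a,b)|_\cB=|\ell b|_\cB$, inequality~\eqref{eq:coercive} bounds $\|b\|$ by a multiple of $\|T(a,b)\|$. Then $a=T(a,b)-\ell b$ gives (i).

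For (ii), Taylor's theorem gives
\[
|\log\tilde\mu-\log\mu|_\cB=|H(\tilde g)-H(g)|_\cB\ge(c-C\|\tilde g-g\|_\infty)\|\tilde g-g\| .
\]
This bounds $\|\tilde g-g\|$ when $\|\tilde g-g\|_\infty\le c/(2C)$. The admissible $\tilde g$ with $\|\tilde g-g\|_\infty\ge c/(2C)$ form a compact set in the uniform norm. On this set $|H(\tilde g)-H(g)|_\cB$ is continuous. It has no zero there, since a zero would give~\eqref{eq:mixed} with $\tilde F=F$ and hence $\tilde g=g$. It is therefore bounded below, while $\|\tilde g-g\|$ is bounded above. Finally, $\|\tilde f-f\|\le\|\log\tilde\mu-\log\mu\|+C\|\tilde g-g\|$. \qed

\section{Proof of Theorem~\ref{thm:est}}

\subsection{Part (a)}
We use the rate theorem for $M$-estimators in the following form \citep[Theorem 3.4.1 and Lemma 3.4.3]{vdvw}. Suppose the expected criterion falls at least quadratically in the distance from the truth. Suppose also that a fixed multiple of the criterion differences has Bernstein norm bounded by a multiple of that distance, and bracketing entropy $O(\epsilon^{-\varrho})$ in that norm, with $0<\varrho<2$. Then the maximizer converges at rate $n^{-1/(2+\varrho)}$. The squared Bernstein norm of $Z$ is $2\E(e^{|Z|}-1-|Z|)$.

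The functions $\tilde\eta=\log\tilde\mu$ are uniformly bounded and have uniform-norm entropy $O(\epsilon^{-D/r})$ \citep[Theorem 2.7.1]{vdvw}. The expectation of $Y\tilde\eta-e^{\tilde\eta}$ is below its value at $\eta$ by at least $c\|\tilde\eta-\eta\|^2$. The criteria at $\eta_1$ and $\eta_2$ differ by at most $(Y+C)|\eta_1-\eta_2|$, so the exponential moment of $Y$ gives both Bernstein conditions with $\varrho=D/r\le1$. Hence $\|\hat\eta-\eta\|=O_P(n^{-r/(2r+D)})$. Lemma~\ref{lem:stable}(ii) transfers this rate to $\hat f$ and $\hat g$, which proves (a).

\subsection{Part (b)}
Let $a_0=f-\hat f$ and $b_0=g-\hat g$, computed from the first half. Since $r\ge D$, their $L^2$ norms are $O_P(n^{-1/3})$. Each of their orthogonal ANOVA components $v$ depends on at most $D$ variables and has bounded derivatives up to order $r$. The Gagliardo--Nirenberg inequality $\|v\|_\infty\le C\|v\|^{2r/(2r+D)}$ then gives
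\begin{equation}
\label{eq:sup}
\|a_0\|_\infty+\|b_0\|_\infty=O_P(n^{-2/9}),\qquad\|a_0^2+b_0^2\|=O_P(n^{-5/9}).
\end{equation}
Expectations in Steps 1 and 2 are conditional on the first half.

\textbf{Step 1: $\Pn'(\hat w-w)^2\to0$ in probability.}
By Lemma~\ref{lem:stable}(i), the bilinear form $\E[\mu\,T(\cdot)\,T(\cdot)]$ is coercive on $\mathcal H$. By~\eqref{eq:sup}, the form $\E[\hat\mu\,\hat T(\cdot)\,\hat T(\cdot)]$ and the functional $(a,b)\mapsto\E[\hat\lambda a]$ converge in operator norm to their versions without hats. We may therefore work on an event of probability tending to one on which the estimated form is uniformly coercive.

Let $w^\circ\in\hat T\mathcal H_n$ solve~\eqref{eq:rieszhat} with $\E$ in place of $\Pn'$. Replacing the estimated form and functional by the true ones changes the solution by $o_P(1)$, and turns it into the $\mu$-weighted projection of $w$ onto $T\mathcal H_n$. The spaces $\mathcal H_n$ approximate every element of $\mathcal H$, so $\|w^\circ-w\|\to0$ in probability.

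Choose a basis $(a_l,b_l)$ of $\mathcal H_n$ that is orthonormal for the estimated form. It has $O(J^D)$ elements. The ANOVA components of a pair in $\mathcal H_n$ are piecewise polynomials in at most $D$ variables, so $\|a\|_\infty+\|b\|_\infty\le CJ^{D/2}(\|a\|+\|b\|)$ on $\mathcal H_n$. Hence $\sum_l(a_l^2+b_l^2)\le CJ^D$ pointwise.

In this basis~\eqref{eq:rieszhat} reads $\hat G\hat\theta=\hat v$, while $w^\circ$ has coefficient vector $v=\E\hat v$, of bounded length. We have $\E|\hat v-v|^2\le CJ^D/n\to0$. The matrix $\hat G$ is an average of independent positive semidefinite matrices with mean $I$ and norm at most $CJ^D$. The matrix Chernoff bound \citep[Theorem 1.1]{tropp} gives, for $0<\epsilon<1$,
\[
\Pr(\|\hat G-I\|>\epsilon)\le CJ^D\exp(-c\epsilon^2n/J^D)\to0 .
\]
Thus $\Pn'(\hat w-w^\circ)^2\le C\|\hat G\|\,|\hat\theta-v|^2\to0$ in probability. Markov's inequality handles $\Pn'(w^\circ-w)^2$.

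\textbf{Step 2: expansion.}
Put $\xi=\lambda+w(Y-\mu)$, which has mean $\tau$ and variance $V$. Then
\begin{equation}
\label{eq:xi}
\hat\xi-\xi=(\hat w-w)(Y-\mu)+\{\hat\lambda-\lambda+\hat w(\mu-\hat\mu)\}.
\end{equation}
The function $\hat w$ does not use the responses in the second half. Given also the covariates in that half, the average of the first term has mean zero and variance at most $Cn^{-1}\Pn'(\hat w-w)^2$. It is therefore $o_P(n^{-1/2})$. By Taylor's theorem, the average of the second term is
\[
\Pn'[\hat\mu\,\hat w\,\hat T(a_0,b_0)-\hat\lambda a_0]+O\bigl(\Pn'[(1+|\hat w|)(a_0^2+b_0^2)]\bigr).
\]
The pair $(a_0,b_0)$ is uniformly within $O(J^{-r})=O(n^{-2/3})$ of an element of $\mathcal H_n$. Since $\Pn'\hat w^2=O_P(1)$, equation~\eqref{eq:rieszhat} makes the linear part $O_P(n^{-2/3})$. The remainder is $O_P(n^{-5/9})$ by~\eqref{eq:sup} and the Cauchy--Schwarz and Markov inequalities.

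The same holds for the other half, so $\hat\tau=n^{-1}\sum_i\xi_i+o_P(n^{-1/2})$ and the central limit theorem applies. Step 1, \eqref{eq:sup} and~\eqref{eq:xi} also give $n^{-1}\sum_i(\hat\xi_i-\xi_i)^2\to0$, so $\hat V\to V$.

\textbf{Step 3: efficiency.}
In the Poisson model the scores have the form $s(X)+T(a,b)(Y-\mu)$ with $\E s=0$. Along such a score, $\tau$ has derivative $\E[\lambda s]+\E[\lambda a]$. By~\eqref{eq:riesz}, this is the covariance of the score with $\xi$. Since $\xi-\tau$ lies in the closure of the set of scores, it is the efficient influence function. \qed

\section{Proof of Theorem~\ref{thm:cost}}

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $M$. Note that $\kappa\lesssim s_1s_2\lesssim1$.

\subsection{A mixture representation}
For $(\tilde f,\tilde g)\in\Theta_{2M}$, write
\[
\frac{\lambda}{\tilde\mu}=e^{f-\tilde f}+e^{f-\tilde f-\tilde g}
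=\tilde Z(1-\tilde q)\prod_j\tilde y_j(x_j)+\tilde Z\tilde q\prod_j\tilde z_j(x_j),
\]
matching the two terms in order, where $\tilde y_j$ and $\tilde z_j$ are probability densities with respect to $\nu_j$. All of $\tilde Z,\tilde q,1-\tilde q,\tilde y_j,\tilde z_j$ lie between positive constants. Define
\[
\tilde\omega=\sqrt{\tilde q/(1-\tilde q)},\qquad
\tilde m_j=(1-\tilde q)\tilde y_j+\tilde q\tilde z_j,\qquad
\tilde v_j=\sqrt{\tilde q(1-\tilde q)}\,(\tilde z_j-\tilde y_j).
\]
Then $\tilde y_j=\tilde m_j-\tilde\omega\tilde v_j$ and $\tilde z_j=\tilde m_j+\tilde v_j/\tilde\omega$. Expanding the products gives
\begin{equation}
\label{eq:expand}
\frac{\lambda}{\tilde\mu}=\tilde Z\sum_{S\subseteq\{1,\dots,d\}}\gamma_{|S|}(\tilde\omega)\prod_{j\in S}\tilde v_j\prod_{j\notin S}\tilde m_j,
\qquad\gamma_l(\omega)=\frac{(-\omega)^l+\omega^{2-l}}{1+\omega^2}.
\end{equation}
Here $\gamma_0=\gamma_2=1$, $\gamma_1=0$ and $\gamma_3(\omega)=1/\omega-\omega$.

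Symbols without tildes refer to the truth. For these, $Z(1-q)=1$, $y_j=1$, and $z_j=:1+\rho_j$ is proportional to $e^{-g_j}$. Consequently $\|v_j\|\asymp\|\rho_j\|\asymp s_j$.

\subsection{Part (a)}
Assume $\kappa>0$, and put $\epsilon=\|\tilde\mu-\mu\|$ and $\delta=\epsilon/\kappa$. We may assume that $\delta$ is below a small constant, since $\lambda$ and $\tilde\lambda$ are bounded. We have $\|\lambda/\tilde\mu-\lambda/\mu\|\lesssim\epsilon$. Each $\tilde m_j$ integrates to one and each $\tilde v_j$ to zero. Integrating~\eqref{eq:expand} over all but zero, one, two and three coordinates gives, in turn,
\[
|\tilde Z-Z|,\quad\|\tilde m_j-m_j\|,\quad\|\tilde v_i\tilde v_j-v_iv_j\|,\quad
\|\gamma_3(\tilde\omega)\tilde v_1\tilde v_2\tilde v_3-\gamma_3(\omega)v_1v_2v_3\|\ \lesssim\ \epsilon
\]
for $i\ne j$. For $j\in E$ we have $\tilde y_j=y_j=1$, so also $\|\tilde\omega\tilde v_j-\omega v_j\|\lesssim\epsilon$.

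When $s_j>0$, let $t_j=\langle\tilde v_j,v_j\rangle/\|v_j\|^2$. Taking inner products with the $v_j$ gives the following bounds whenever their denominators are positive:
\begin{align}
|t_it_j-1|&\lesssim\frac{\epsilon}{s_is_j}, &
|\gamma_3(\tilde\omega)t_1t_2t_3-\gamma_3(\omega)|&\lesssim\frac{\epsilon}{s_1s_2s_3},\label{eq:t1}\\
\|t_i\tilde v_j-v_j\|&\lesssim\frac{\epsilon}{s_i}, &
|\tilde\omega t_j-\omega|&\lesssim\frac{\epsilon}{s_j}\quad(j\in E).\label{eq:t2}
\end{align}
Also $t_{j_0}\ge0$ when it is defined. Indeed, it is a positive multiple of the covariance of $e^{-\tilde g_{j_0}}$ and $e^{-g_{j_0}}$ under the density $\tilde y_{j_0}$, and both functions are nonincreasing.

We claim that $\tilde\omega=\omega+O(\delta)$, and that two indices $i$ satisfy $s_i\gtrsim\kappa$ and $t_i=1+O(\delta)$. Consider the largest of the three terms in~\eqref{eq:kappa}.

If it is the first or second, then $s_2s_3\gtrsim\kappa$. By~\eqref{eq:t1}, the products $t_1t_2$, $t_1t_3$ and $t_2t_3$ are $1+O(\delta)$. So is $t_1t_{j_0}$ if $j_0\ne1$, because $s_{j_0}\ge s_3/M$. Since $t_1^2=(t_1t_2)(t_1t_3)/(t_2t_3)$ and $t_{j_0}\ge0$, we get $t_1,t_2,t_3=1+O(\delta)$.
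\begin{itemize}
\item If the first term is largest, \eqref{eq:t1} gives $\gamma_3(\tilde\omega)=\gamma_3(\omega)+O(\delta)$. The claim follows from $|\gamma_3'|\ge1$.
\item If the second is largest, take $j\in E$ with $s_j=e_1$. Then $s_1s_j\gtrsim\kappa$. So $t_j=1+O(\delta)$, either because $j=1$ or by~\eqref{eq:t1}. The claim follows from~\eqref{eq:t2}.
\end{itemize}
If the third term is largest, take distinct $i,j\in E$ with $s_is_j=e_1e_2$. By~\eqref{eq:t2}, both $t_i$ and $t_j$ equal $\omega/\tilde\omega+O(\delta)$. Their product is $1+O(\delta)$ by~\eqref{eq:t1}, which again proves the claim.

For any $j$, choose one of the two indices $i$ in the claim with $i\ne j$. Then~\eqref{eq:t2} gives $\|\tilde v_j-v_j\|\lesssim\delta$. Hence $\|\tilde y_j-1\|\lesssim\delta$ for all $j$, and $\tilde Z(1-\tilde q)=1+O(\delta)$. Therefore $\|e^{f-\tilde f}-1\|\lesssim\delta$, which proves (a).

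\subsection{Part (b)}
For small $\delta>0$ we construct an alternative, depending smoothly on $\delta$, with
\begin{equation}
\label{eq:path}
\|\tilde f-f\|_\infty+\|\tilde g-g\|_\infty\lesssim\delta,\qquad
\|\tilde\mu-\mu\|\lesssim\delta\kappa,\qquad\tilde\tau-\tau\gtrsim\delta .
\end{equation}
Let $c_1$ be a small constant, fixed below. If $s_3\ge c_1$, then $\kappa\asymp1$ and $(f+\delta,g)$ works. Assume $s_3<c_1$.

Choose $\vartheta_j\in[0,1]$, with $\vartheta_j=0$ for $j\in E$, as follows.
\begin{itemize}
\item If $1\in E$, take $\vartheta_j=1$ for $j\notin E$.
\item If $1\notin E$ and $s_2s_3\le s_1e_1$, take $\vartheta_1=1$ and all other $\vartheta_j=0$.
\item If $1\notin E$ and $s_1e_1<s_2s_3$, take $\vartheta_j=1/2$ for $j\notin E$.
\end{itemize}
In all cases $\vartheta_1+\vartheta_2\le1$. The quantity $\max_{i\ne j}s_is_j|\vartheta_i+\vartheta_j-1|$ is at most $\max\{s_2s_3,e_1e_2\}$, $s_2s_3$ and $s_1e_1$, respectively. Each bound is at most $\kappa$; in the first case this uses $e_1=s_1$.

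Keep $Z$ and the $m_j$ fixed, and set $\tilde\omega=e^\delta\omega$ and $\tilde v_j=e^{\delta(2\vartheta_j-1)}v_j$. Then
\[
\tilde y_j=1+q(1-e^{2\delta\vartheta_j})\rho_j,\qquad
\tilde z_j=1+\{q+(1-q)e^{2\delta(\vartheta_j-1)}\}\rho_j .
\]
Define $e^{f-\tilde f}=Z(1+\tilde\omega^2)^{-1}\prod_j\tilde y_j$ and $e^{-\tilde g}=\tilde\omega^2\prod_j\tilde z_j/\tilde y_j$. The first bound in~\eqref{eq:path} is immediate. The exclusions hold because $\tilde y_j=1$ for $j\in E$. Each $\tilde g_j$ is a function of $g_j$ with derivative $1+O(\delta)$, so monotonicity is preserved and $s_j$ changes by a factor $1+O(\delta)$. Thus $(\tilde f,\tilde g)\in\Theta_{2M}$.

In~\eqref{eq:expand}, the terms with $|S|\le1$ are unchanged. The term with $S=\{i,j\}$ is multiplied by $e^{2\delta(\vartheta_i+\vartheta_j-1)}$. Each term with $|S|\ge3$ changes by $O(\delta s_1s_2s_3)$ in norm. This gives the second bound in~\eqref{eq:path}. For the third, note that
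\[
\tilde f-f=2q\delta\Bigl(1+\sum_j\vartheta_j\rho_j\Bigr)+O(\delta^2).
\]
The function $1+\vartheta_1\rho_1+\vartheta_2\rho_2$ is a convex combination of $1$, $z_1$ and $z_2$, so it exceeds a positive constant. The rest of the sum has norm $O(s_3)$. Taking $c_1$ small gives $\tilde\tau-\tau\gtrsim\delta$.

Given $X$, the counts $Y$ and $Y^*-Y$ are independent Poisson variables. Their means $\mu$ and $\lambda-\mu$ lie between positive constants. By~\eqref{eq:path}, the Kullback--Leibler divergence between the two laws of the sample is $O(\delta^2(n\kappa^2+n_0))$. Take $\delta$ to be a small multiple of $\varepsilon_n$. Pinsker's inequality and Le Cam's two-point bound then give (b).

\subsection{Part (c)}
Let $\pi_x$ be the probability of cell $x$. Let $\Pn$ be the sample average and $P$ the corresponding expectation, and put
\[
Q_1^2=n\sum_x\pi_x^{-1}\Bigl[\{(\Pn-P)(Y1_{X=x})\}^2+\{(\Pn-P)1_{X=x}\}^2\Bigr].
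\]
Define $Q_2$ in the same way from $Y^*-Y$ on the audited units, with $Q_2=0$ if $n_0=0$. Then $\E(Q_1^2+Q_2^2)\lesssim N$.

For a candidate in $\Theta_{2M}$, put $d_1=\|\tilde\mu-\mu\|$ and $d_2=\|(\tilde\lambda-\tilde\mu)-(\lambda-\mu)\|$. Its log likelihood ratio against the truth has expectation at most $-c(nd_1^2+n_0d_2^2)$. By the Cauchy--Schwarz inequality, the ratio differs from its expectation by at most $C(\sqrt n\,d_1Q_1+\sqrt{n_0}\,d_2Q_2)$, simultaneously for all candidates. The ratio is nonnegative at the maximizer, so there $nd_1^2+n_0d_2^2\lesssim Q_1^2+Q_2^2$.

By (a), $\kappa\|\hat\lambda-\lambda\|\lesssim d_1$. Also $\|\hat\lambda-\lambda\|\le d_1+d_2$ and $n_0\le n$. Together with boundedness, these give $\E\|\hat\lambda-\lambda\|\lesssim\sqrt N\varepsilon_n$. Finally, $|(\Pn-P)\hat\lambda|\lesssim Q_1/\sqrt n$ and $n^{-1/2}\lesssim\varepsilon_n$. This proves (c).

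\subsection{Part (d)}
Separability here means $s_3>0$ or $e_2>0$, so $\kappa>0$. By~\eqref{eq:riesz},
\[
V-\Var\lambda(X)=\E[\mu w^2]=\sup_{(a,b)\in\mathcal H\setminus\{0\}}\frac{(\E[\lambda a])^2}{\E[\mu\,T(a,b)^2]} .
\]
For bounded $(a,b)$, apply the proof of (a) to $(f+\epsilon a,g+\epsilon b)$. Monotonicity was used there only to ensure $t_{j_0}\ge0$, which now holds for small $\epsilon$ by continuity. Letting $\epsilon\to0$ gives $\kappa\|a\|\lesssim\|T(a,b)\|$. Bounded pairs are dense in $\mathcal H$, so the supremum is $O(\kappa^{-2})$.

Conversely, the derivative at $\delta=0$ of the path in~\eqref{eq:path} is a pair $(a,b)\in\mathcal H$ with $\|T(a,b)\|\lesssim\kappa$ and $\E[\lambda a]\gtrsim1$. So the supremum is at least $c\kappa^{-2}$. Since $\Var\lambda(X)\lesssim1\lesssim\kappa^{-2}$, the result follows. \qed

\end{document}
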